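\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\J}{\mathcal J}
\newcommand{\e}{\mathrm e}
\newcommand{\x}{\mathbf x}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Nearly optimal adaptive Fourier sampling\\ for every support model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of $\x\in\C^N$ from noisy samples of its discrete Fourier transform, when the support of $\x$ is known to lie in some member of a family $\M$ of sets of size at most $m$. We prove that $(m+\log|\M|)(\log m)^{{\cal O}(1)}$ adaptively chosen samples suffice, for every $\M$ and every $N$. The noise is amplified by a factor of at most $m(\log m)^{{\cal O}(1)}$. Neither bound contains the signal length or the signal-to-noise ratio. Up to the power of $\log m$, the number of samples is optimal for each single $\M$ and equals the number known for Gaussian measurements. The result fails for nonadaptive sampling, for deterministic sampling, and for the Walsh--Hadamard transform.
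\end{abstract}

\noindent
\textbf{Key words.} discrete Fourier transform, structured sparsity, adaptive sampling, model-based compressed sensing\\
\textbf{AMS Subject classifications.} 65T50, 94A20, 42A61

\section{Introduction}

To recover an $m$-sparse vector of length $N$ from noisy Fourier data, general sparse FFT algorithms use about $m\log N$ samples. Plonka and Wannenwetsch \cite{PW16} observed that the two factors separate if the support is an interval. In their algorithm ${\cal O}(m)$ samples provide the nonzero entries, and each binary digit of the position of the interval then costs one further, well-chosen sample. We ask whether this is special to intervals. Can one always pay once for the entries, and once for the bits that describe the support? We show that one can.
\smallskip

{\bf Related work.}
For unstructured supports, ${\cal O}(m\log N)$ random samples suffice \cite{IK14}, and adaptivity cannot save much \cite{HIKP12}. We refer to \cite{CL26} for recent work in high dimensions. Deterministic algorithms for certain structured supports are given in \cite{BZI19}.

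If the support is taken from a family $\M$, then ${\cal O}(m+\log|\M|)$ Gaussian measurements give stable recovery \cite{BCDH10,BD09}. The closest Fourier result is due to Cevher, Kapralov, Scarlett and Zandieh \cite{CKSZ17}. For supports consisting of $b$ blocks of equal length, their adaptive algorithm uses $(m+b\log(1+b)\log N)\log{\rm SNR}$ samples, up to doubly logarithmic factors. It runs in sublinear time and has a nearly optimal error. They also show that nonadaptive methods need $\Omega(m\log(N/m))$ samples for this guarantee. Both \cite{PW16} and \cite{CKSZ17} rely on the known shape of a block. We are not aware of an additive bound for general families, or even for arithmetic progressions with unknown difference.
\smallskip

{\bf Notations.}
Let $G=\Z_{N_1}\times\dots\times\Z_{N_r}$, with unit vectors ${\bf e}_1,\dots,{\bf e}_r$, and let $N=|G|$. The main case is $r=1$. We put $\e(\theta):=\exp(-2\pi{\rm i}\theta)$ and, for $\x\in\C^G$,
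\[
\widehat x_t:=\sum_{j\in G}x_j\chi_j(t),\qquad \chi_j(t):=\e\Big(\sum_{l=1}^r\frac{j_lt_l}{N_l}\Big),\qquad t\in G.
\]
A \emph{support model} is a nonempty family $\M$ of subsets of $G$, each with at most $m$ elements, where $m\ge2$. An algorithm may read entries $\widehat y_t=\widehat x_t+\varepsilon_t$. The noise is arbitrary, but is fixed before the algorithm makes its random choices. The algorithm is \emph{adaptive} if the next position $t$ may depend on the values already read. We write $C,c$ for positive absolute constants that may change from line to line.
\smallskip

{\bf Our contribution.}
The main result is the following.

\begin{theorem}\label{main}
There is an absolute constant $C_0$ with the following property. Let $\M$ be a support model, $\delta\ge0$, $p\ge4$ an even integer, and
\[
\Lambda:=p\,m^{1/p}\log_2m .
\]
Suppose that $\x$ is supported in a set $T^*\in\M$, and that $|\varepsilon_t|\le\delta$ outside a set $Z$ of at most $(mrp)^{-C_0p}N$ positions. Then Algorithm \ref{alg} reads at most
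\[
\Lambda^{C_0}\,(mr+\log_2|\M|)
\]
samples, and with probability at least $0.9$ it returns $\x'$ with $\|\x-\x'\|_2\le\Lambda^{C_0}mr\,\delta$.
\end{theorem}

For $p$ of order $\log m$ we have $\Lambda={\cal O}(\log^2m)$. This gives the statement in the abstract for the noise model $|\varepsilon_t|\le\delta$ of \cite{PW16}. For example, unions of $b$ arithmetic progressions with unknown positions, differences and lengths have $\log|\M|={\cal O}(b\log N)$. Connected sets of $m$ pixels in an image, of unknown shape and position, have $\log|\M|={\cal O}(m+\log N)$. A constant $p$ gives a guarantee for arbitrary vectors.

\begin{corollary}
Let $\gamma>0$. Let $\x\in\C^G$ be arbitrary, write $\x_T$ for its restriction to $T$, and suppose that a bound $\delta_0\ge\min_{T\in\M}\|\x-\x_T\|_2+N^{-1/2}\|\varepsilon\|_2$ is known. Then $C_\gamma m^{\gamma}(mr+\log_2|\M|)$ samples give $\|\x-\x'\|_2\le(mr)^{C_\gamma}\delta_0$ with probability at least $0.9$.
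\end{corollary}

\begin{proof}
Take an even $p\ge\max(4,2C_0/\gamma)$ and count the transform of $\x-\x_T$ as noise. By the inequalities of Chebyshev and Minkowski and by Parseval's identity, Theorem \ref{main} applies with $\delta=(mrp)^{C_0p/2}\delta_0$.
\end{proof}

Theorem \ref{lower} shows that these bounds are nearly optimal for every $\M$ among all methods whose noise amplification is polynomial in $m$. It also shows that adaptivity, randomization and the term $mr$ are needed.

Our result has two limitations. It concerns the number of samples, and the algorithm, which searches through $\M$ and $G$, is not fast. Further, we do not know whether the amplification factor can be made constant. In both respects \cite{CKSZ17} is stronger for blocks.

The algorithm keeps a weight for each candidate support and looks for a sample on which the candidates disagree, as in the weighted majority method \cite{LW94}. The difficulty is that such a sample need not be available. Each candidate might differ from the majority only on a fraction $1/m$ of the positions, and these positions might depend on the candidate. This does happen in $\Z_2^r$. We exclude it by a continuity argument: if almost no sample splits the candidates, then they already agree on a substantial part of the support.
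\smallskip

{\bf Organization of the paper.}
Section 2 collects the tools. Section 3 proves the continuity theorem. The algorithm and the proof of Theorem \ref{main} are in Section 4, and the lower bounds are in Section 5.

\section{Preliminaries}

Let $W_u\in\Z^r$, $u\ge0$, be the random walk whose coordinates independently make steps $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. We also regard $W_u$ as an element of $G$, where it tends to the uniform distribution. For $\beta\in[-\frac12,\frac12]^r$ we have
\[
\E\,\e(\langle W_u,\beta\rangle)=\prod_l\cos^{2u}(\pi\beta_l)\le\exp(-\pi^2u|\beta|^2).
\]
Khintchine's inequality bounds the $L^p$-norm of $1-\re\e(\langle W_u,\beta\rangle)$ by $Cp\min(1,u|\beta|^2)$. Hence every character $\chi$ of $G$ satisfies
\begin{align}
\big(\E|1-\re\chi(W_u)|^p\big)^{1/p}&\le Cp\,(1-\E\chi(W_u)),\label{w1}\\
0\le\E\chi(W_u)-\E\chi(W_{u+1})&\le\tfrac14\sum_l|\chi({\bf e}_l)-1|^2.\label{w2}
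\end{align}

In the next two lemmas, $\Gamma$ is a compact abelian group, written multiplicatively, with Haar probability measure $\mu$. The first lemma uses Rota's martingale representation \cite{Rota62}. Its part (b) is what is called a Solyanik estimate, cf.\ \cite{HP14}.

\begin{lemma}\label{rota}
Draw at random one of finitely many symmetric distributions on $\Gamma$, and let $w_u$ be the product of $u$ independent steps with this distribution. Put $K_uf(z):=\E f(zw_{2u})$.

{\rm(a)} For $f\ge0$ we have $\|\sup_uK_uf\|_2\le2\|f\|_2$.

{\rm(b)} For measurable $B\subset\Gamma$ and $0<a\le\frac14$,
\[
\mu\{z\notin B:\ K_u1_B(z)\ge1-a\text{ for some }u\}\le8a\,\mu(B).
\]
\end{lemma}

\begin{proof}
Let $Y_0$ have law $\mu$, independently of the walk, and put $Y_u=Y_0w_u$. Let ${\cal G}_u$ be generated by the step distribution and $Y_u,Y_{u+1},\dots$. Then $M_u=\E[f(Y_0)\mid{\cal G}_u]$ is a reverse martingale, and reversibility gives $\E[M_u\mid Y_0]=K_uf(Y_0)$. Part (a) follows from Doob's inequality.

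For (b), take $f=1_B$. It suffices to consider $u\le u_0$. Let ${\cal E}$ be the event that $M_u\ge1-2a$ for some $u\le u_0$. If $z$ is in the set considered, Markov's inequality gives $\PP({\cal E}\mid Y_0=z)\ge\frac12$. Splitting ${\cal E}$ according to the largest such $u$, we get $\PP({\cal E},Y_0\notin B)\le2a\PP({\cal E})$, and thus $\mu(B)\ge\frac12\PP({\cal E})$. These three inequalities prove (b).
\end{proof}

\begin{lemma}\label{markov}
Let $Q$ be a convex combination of translations of $\Gamma$. Let $f=\sum_ja_j\psi_j$ with characters $\psi_j$, where $\sum_j|a_j|\le\sqrt m$, $Q\psi_j=(1-b_j)\psi_j$ and $0\le b_j\le b$. Then, with $d=\lceil\log_2m\rceil$,
\[
\|(I-Q)f\|_p\le2d^2b\,(\|f\|_p+1).
\]
\end{lemma}

\begin{proof}
We may assume $b>0$. For $0\le s\le1/b$, the function $\exp(-s(I-Q))f$ has norm at most $\|f\|_p$. It differs from its Taylor polynomial of degree $d$ in $s$ by at most $\sqrt m/(d+1)!\le1$. By A.~Markov's inequality, a real polynomial $P$ of degree $d$ satisfies $|P'(0)|\le2d^2b\max_{[0,1/b]}|P|$. Apply this to the real part of each norm-one functional of the Taylor polynomial.
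\end{proof}

We need the following consequence of \cite[Theorem 3.1]{HR16a}. Let $n$ be large, $a>0$ small, and let $M\in\C^{n\times n}$ have entries of modulus at most $1$. Then there is a set $S$ of ${\cal O}(a^{-1}\log n\,\log^2(1/a))$ rows such that
\begin{equation}\label{hr}
\max_{i\in S}|(Mv)_i|^2\ge\frac1{2n}\|Mv\|_2^2-a\|v\|_1^2\qquad\text{for all }v\in\C^n.
\end{equation}

Equip $\T^L=(\mathbb R/\Z)^L$ with the Euclidean distance $|\theta-\theta'|$, and put $\varphi_\theta(\omega):=\e(\langle\theta,\omega\rangle)$ for $\omega\in\{0,1\}^L$. For the uniform distribution on this cube,
\begin{equation}\label{orth}
|\langle\varphi_\theta,\varphi_{\theta'}\rangle|=\prod_i|\cos\pi(\theta_i-\theta_i')|\le\exp(-|\theta-\theta'|^2).
\end{equation}
A subset of $\T^L$ is \emph{separated} if its points have mutual distances at least $\sqrt L/15$. Two points from two separated sets are \emph{partners} if their distance is less than $\sqrt L/45$. A point has at most one partner.

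\begin{lemma}\label{cube}
Let $L\ge C\log_2m$ with $C$ large enough, and let $1\le m'\le m$. There is a set $S_{m'}\subset\{0,1\}^L$ with $|S_{m'}|\le m'L^6$ and the following property. Let $\Theta,\Theta'$ be separated sets of at most $m'$ points, and suppose that
\[
g:=\sum_{\theta\in\Theta}a_\theta\varphi_\theta-\sum_{\theta'\in\Theta'}a'_{\theta'}\varphi_{\theta'}
\]
satisfies $|g|\le\delta$ on $S_{m'}$. If $\theta\in\Theta$ has no partner, then $|a_\theta|\le L\delta$. If it has the partner $\theta'$, then
\[
|a_\theta-a'_{\theta'}|+|a_\theta|\min(1,|\theta-\theta'|)\le L\delta .
\]
\end{lemma}

\begin{proof}
Write $g=\sum_kg_k$, where each $g_k$ consists of the terms of a pair of partners or of a single point without partner. Consider a pair, with $\beta\in[-\frac12,\frac12]^L$ representing $\theta-\theta'$ and $\rho=\min(1,|\beta|)$. We have
\[
\varphi_\beta(\omega)-1=\sum_{i=1}^L(\e(\beta_i)-1)\,\frac{1-\e(\omega_i/2)}2\,\varphi_{(\beta_1,\dots,\beta_{i-1},0,\dots,0)}(\omega).
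\]
Thus $\varphi_\theta-\varphi_{\theta'}$ is a combination of functions $\varphi_\vartheta$, with $\vartheta$ within distance $2$ of the pair, whose coefficients have $\ell^1$-norm at most $C\sqrt L\rho$. (For $|\beta|\ge1$ this is trivial.) By \eqref{orth}, the component of $\varphi_\theta$ orthogonal to $\varphi_{\theta'}$ has norm at least $\rho/2$. So $|a_\theta|\rho\le2\|g_k\|_2$. From
\[
g_k=a_\theta(\varphi_\theta-\varphi_{\theta'})+(a_\theta-a'_{\theta'})\varphi_{\theta'}
\]
we then get $|a_\theta-a'_{\theta'}|\le C\sqrt L\|g_k\|_2$. Moreover, $g_k$ is a combination of such $\varphi_\vartheta$ with coefficients of $\ell^1$-norm at most $C\sqrt L\|g_k\|_2$. The same holds for single points.

Points $\vartheta$ belonging to different $k$ have distance at least $\sqrt L/45-4$. By \eqref{orth} and the size of $L$, it follows that $\|g\|_2^2\ge\frac12\sum_k\|g_k\|_2^2$. Hence $g$ has a representation with coefficients of $\ell^1$-norm at most $C\sqrt{m'L}\|g\|_2$.

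Round all $\vartheta$ to a grid of mesh $1/Q$, where $Q$ is an even integer of size $Cm'L^2$. This changes $g$ by at most $\|g\|_2/100$ at each point. Apply \eqref{hr} with $a=c/(m'L)$ to the matrix $(\varphi_\vartheta(\omega))$, where $\vartheta$ runs through the grid and each row is repeated $(Q/2)^L$ times. We obtain a set of ${\cal O}(m'L^5)$ points, independent of $g$, on which $\max|g|\ge\|g\|_2/2$. So $\|g_k\|_2\le3\delta$ for all $k$, and the assertion follows since $C\sqrt L\le L$.
\end{proof}

\section{A continuity theorem for random translations}

Suppose that a sparse polynomial $F$ is translated by a random amount, and that its value at almost every fixed point is nearly predictable. We show that the random part of the translation then hardly changes $F$. The statement is in the spirit of the John--Str\"omberg theorem \cite{Str79}. Intermediate value arguments on cyclic groups were used for another purpose by Green and Konyagin \cite{GK09}.

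Let $F=\sum_ja_j\psi_j$ be a combination of at most $m$ distinct characters of $\Gamma$, with $\|F\|_p=1$. In particular, $\sum_j|a_j|\le\sqrt m$. Let $X:G\to\Gamma$ be a random homomorphism taking finitely many values, and let $X'$ be an independent copy. Put
\[
\gamma(t):=X(t)X'(t)^{-1},\qquad v_t(z)^2:=\Var F(zX(t)).
\]

\begin{theorem}\label{key}
There is an absolute constant $C_1$ such that the following holds with $\tau:=\Lambda^{-C_1}$. Assume that

{\rm(i)} $\E\int v_{W_{2u}}^p\,d\mu\le\tau^p$ for all $u\ge0$, and

{\rm(ii)} $\sum_j|a_j|\sum_l|\psi_j(\gamma({\bf e}_l))-1|^2\le\tau$ almost surely.

\noindent Then, for $t$ uniformly distributed on $G$,
\[
\E\,\re\int|F(z)|^{p-2}\,\overline{F(z)}\,F(z\gamma(t))\,d\mu(z)\ge0.99 .
\]
\end{theorem}

\begin{proof}
Let $n\ge2$ be an integer to be chosen. With independent copies $\gamma_i$ of $\gamma$ and $W^{(i)}$ of $W$, put
\[
w_u:=\prod_{i=1}^n\gamma_i(W^{(i)}_u).
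\]
Given the $\gamma_i$, this is a symmetric random walk. Let $K_u$ be as in Lemma \ref{rota}, and let $D_u(z)^2:=\Var F(zw_{2u})$.
\smallskip

{\it Step 1: The variance at one scale.} We claim that
\begin{equation}\label{one}
\|D_u\|_p\le\sqrt{2n}\,\tau+C\Lambda^3\frac{\log n}{\sqrt n}.
\end{equation}
Write $t_i=W^{(i)}_{2u}$ and $Q_tf(z)=\E f(z\gamma(t))$. Then
\begin{equation}\label{split}
D_u(z)^2=\E\,\Var\big(F(zw_{2u})\mid t_1,\dots,t_n\big)+\Var\big(Q_{t_1}\cdots Q_{t_n}F(z)\big).
\end{equation}
We use the Efron--Stein inequality: the variance of a function of independent variables is at most the sum of its expected variances in the single variables. Given the $t_i$, the element $w_{2u}$ is a product of $2n$ independent factors $X_i(t_i)$ and $X_i'(-t_i)$. So the first term in \eqref{split} is bounded by a sum of $2n$ expected translates of the functions $v_{\pm t_i}^2$. By (i), its $L^{p/2}$-norm is at most $2n\tau^2$.

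By the same inequality, the second term is at most $n\,\E|(I-Q_{t_n})f(z)|^2$, where $f=Q_{t_1}\cdots Q_{t_{n-1}}F$. We have $Q_t\psi_j=\lambda_j(t)\psi_j$ with $\lambda_j(t)=|\E\psi_j(X(t))|^2\in[0,1]$. Call $j$ \emph{slow} if
\[
\E\lambda_j(t_1)\ge1-b_0,\qquad b_0:=\frac{4p\log(mn)}n .
\]
Write $f=f_1+f_2$, where $f_1$ contains the slow terms. By independence and $\lambda_j^p\le\lambda_j$,
\[
(\E\|f_2\|_\infty^p)^{1/p}\le\sqrt m\,\exp(-b_0(n-1)/p)\le1/n .
\]
For slow $j$, we apply \eqref{w1} to the characters $\psi_j\circ\gamma$ and average over $\gamma$. This bounds the $L^p$-norm of $1-\lambda_j(t_n)$ by $Cpb_0$. So the maximum $b$ of these variables has $L^p$-norm at most $Cm^{1/p}pb_0$, and it is independent of $f$. Since $\|f_1\|_p\le1+\|f_2\|_\infty$, Lemma \ref{markov} gives
\[
(\E\|(I-Q_{t_n})f\|_p^p)^{1/p}\le\frac2n+C(\log_2m)^2m^{1/p}pb_0\le C\Lambda^3\frac{\log n}n .
\]
This proves \eqref{one}.
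\smallskip

{\it Step 2: All scales at once.} Let $c_0$ be a small absolute constant, and put
\[
\rho:=c_0/p,\qquad \sigma:=\big(c_0^2\rho/(4\Lambda^3)\big)^2 .
\]
We choose first $n$ and then $1/\tau$ as sufficiently large fixed powers of $\Lambda$, rounding $n$ up. Since $\Lambda\ge4$, we can achieve $\|D_u\|_p\le\sigma$ for all $u$ and $n\tau\le\sigma$.

The operator $K_u$ multiplies each character by a number in $[0,1]$ that is nonincreasing in $u$. At most $2m^2$ characters occur in $D_u^2=K_u|F|^2-|K_uF|^2$. Hence the values of $u$ fall into at most $7m^3/\sigma^2$ classes, on each of which all these multipliers vary by at most $\sigma^2/(3m)$. Within a class, $D_u(z)^2$ varies by at most $\sigma^2$. Therefore $D:=\sigma+\sup_uD_u$ satisfies
\begin{equation}\label{Dp}
\|D\|_p\le2\sigma+(7m^3/\sigma^2)^{1/p}\sigma\le4\Lambda^3\sqrt\sigma=c_0^2\rho .
\end{equation}
Moreover, \eqref{w2} and (ii) give
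\begin{equation}\label{cont}
|K_{u+1}F(z)-K_uF(z)|\le n\tau\le D(z).
\end{equation}

{\it Step 3: The mean does not drift.} Let $\nu$ be the probability measure $|F|^p\mu$. Call $z$ \emph{calm} if $D(z)\le c_0\rho|F(z)|$. By \eqref{Dp}, the other points have $\nu$-measure at most $c_0^p$. Let $\Omega$ be the set of calm $z$ such that $|K_uF(z)-F(z)|>3\rho|F(z)|$ for some $u$. We show that $\nu(\Omega)\le Cc_0^2$.

For $\zeta\in\C\setminus\{0\}$ put
\[
B_\zeta:=\{z:|F(z)-\zeta|\le\rho|\zeta|\},\qquad
\Omega_\zeta:=\{z\notin B_\zeta:K_u1_{B_\zeta}(z)\ge1-4c_0^2\text{ for some }u\}.
\]
Lemma \ref{rota}(b) gives
\begin{equation}\label{sol}
\mu(\Omega_\zeta)\le32c_0^2\,\mu(B_\zeta).
\end{equation}
Let $z\in\Omega$, and take the first $u$ as in the definition of $\Omega$. By \eqref{cont}, the distance of $K_uF(z)$ from $F(z)$ is at most $4\rho|F(z)|$. Let $\zeta$ be any point within $\rho|F(z)|/4$ of $K_uF(z)$. Then $z\notin B_\zeta$, while the disc of radius $\rho|\zeta|$ about $\zeta$ contains the disc of radius $\rho|F(z)|/2$ about $K_uF(z)$. As $z$ is calm, Chebyshev's inequality shows that $z\in\Omega_\zeta$.

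Now integrate \eqref{sol} over $\zeta$ against $|\zeta|^{p-2}$ times area measure. Since $p\rho=c_0$ is small, $|\zeta|^{p-2}$ is comparable to $|F(z)|^{p-2}$ whenever $|\zeta-F(z)|\le5\rho|F(z)|$. So the left side is at least $c\rho^2\nu(\Omega)$, and the right side is at most $Cc_0^2\rho^2$. This proves the bound on $\nu(\Omega)$.
\smallskip

{\it Step 4: Conclusion.} As $u\to\infty$, the law of $w_{2u}$ tends to that of $w=\prod_i\gamma_i(t_i)$ with independent uniform $t_i\in G$. Let $z$ have law $\nu$. By Step 3 and Chebyshev's inequality, $|F(zw)/F(z)-1|\le4\rho$ with probability at least $1-Cc_0$.

Put $H:=|F|^{p/2-1}F$, so that $\|H\|_2=1$. On the event just described, $|H(zw)/H(z)-1|\le Cc_0$. This quotient has second moment at most $1$. The Cauchy--Schwarz inequality on the complementary event yields
\[
1-C\sqrt{c_0}\le\E\re\int\overline{H(z)}H(zw)\,d\mu=\sum_\psi|\widehat H(\psi)|^2\,\PP(\psi\circ\gamma\equiv1)^n,
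\]
where $\psi$ runs through the characters of $\Gamma$. The sum does not decrease if we replace $n$ by $1$. Hence $\E\|H(\cdot\,\gamma(t))-H\|_2^2\le C\sqrt{c_0}$.

Finally, every $y\in\C$ satisfies $|y-1|\le2\big||y|^{p/2-1}y-1\big|$. For $z$ with law $\nu$, we obtain $\E|F(z\gamma(t))/F(z)-1|\le Cc_0^{1/4}$. For small $c_0$ this implies the theorem.
\end{proof}

\section{Reconstruction of $\x$ for an arbitrary support model}

The reconstruction has three ingredients:\\
(1) the determination of the large entries of $\x$, without their positions,\\
(2) the choice of samples that discredit wrong candidates for the positions, and\\
(3) the confirmation of positions on which the candidates agree.

With $\tau$ from Theorem \ref{key}, we fix the parameters
\begin{gather*}
\eta:=\Big(\frac\tau{100}\Big)^4,\qquad \kappa_1:=\Big(\frac\tau{100\sqrt m}\Big)^p,\qquad L:=\lceil C_2\,p\log_2(mp)\rceil,\\
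\delta_1:=2L\delta,\qquad \delta_2:=mL^3\delta,\qquad \delta_3:=100\,r\delta_2/\tau,\\
R:=\lceil\Lambda^{C_3}(m+\log_2|\M|)\rceil,\qquad q:=\lceil25\log(100mR)\rceil,\qquad \kappa:=(mrp)^{-C_0p}.
\end{gather*}
The constants $C_2,C_3,C_0$ are chosen large, in this order. Since $\Lambda\le pm^2$, we may assume that
\begin{equation}\label{par}
\exp(-L/225)\le\kappa_1,\qquad (r+1)mL^6\kappa\le0.01,\qquad \kappa_2:=20\sqrt\kappa/\kappa_1\le\eta/1000 .
\end{equation}

\noindent{\bf (1) Determination of the large entries.}

Draw $t_0,\sigma_1,\dots,\sigma_L\in G$ independently and uniformly. From now on we shift all sample positions by $t_0$. This replaces $x_j$ by $x_j\chi_j(t_0)$, which is undone at the end. For $\omega\in\{0,1\}^L$ put $s(\omega):=\sum_i\omega_i\sigma_i$, and write $s$ for this element with $\omega$ uniformly random. Define the homomorphism $\theta:G\to\T^L$ by $\chi_j(\sigma_i)=\e(\theta_i(j))$. Then $\chi_j(s(\omega))=\varphi_{\theta(j)}(\omega)$.

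We read the \emph{initial samples}, at the positions
\[
t+s(\omega),\qquad t\in\{0,{\bf e}_1,\dots,{\bf e}_r\},\quad\omega\in S_m .
\]
Call $T\in\M$ \emph{regular} if $|\theta(\xi)|\ge\sqrt L/15$ for every nonzero $\xi$ that is a sum of at most $p$ elements of $T\cup(-T)$. In that case $\theta(T)$ is separated.

\begin{lemma}\label{events}
With probability at least $0.97$, the set $T^*$ is regular, no initial sample lies in $Z$, and $\PP(s+W_{2u}\in Z)\le20\sqrt\kappa$ for all $u$.
\end{lemma}

\begin{proof}
For $\xi\ne0$ and uniform $\sigma\in G$, the variable $\chi_\xi(\sigma)$ has mean zero, so
\begin{equation}\label{third}
\PP(\re\chi_\xi(\sigma)\le1/2)\ge1/3 .
\end{equation}
By Hoeffding's inequality, at least $L/6$ coordinates of $\theta(\xi)$ have distance at least $1/6$ from $0$, except with probability $\exp(-L/18)$. There are at most $(2m+1)^p$ elements $\xi$ to consider, which gives the first claim. The second follows from \eqref{par}, since $t_0$ is uniform. For the third, apply Lemma \ref{rota}(a) on $G$ and Chebyshev's inequality to the function $t_0\mapsto\PP(t_0+s\in Z)$, with the unshifted set $Z$. Its squared $L^2$-norm is at most $\kappa$.
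\end{proof}

We assume from now on that these events hold. Call $T\in\M$ \emph{admissible} if it is regular and supports a vector $\x^T$ whose transform matches all initial samples within $\delta$. Then $T^*$ is admissible. Fix an admissible set $T^0$ and its vector $\x^0$. The \emph{labels} and their entries are
\[
\J:=\{j\in T^0:|x^0_j|>10p\,\delta_1\},\qquad c_j:=x^0_j .
\]
Let $T$ be admissible. We apply Lemma \ref{cube} to $\x^0$ and $\x^T$, once for each $t\in\{0,{\bf e}_1,\dots,{\bf e}_r\}$. For each $j\in\J$ there is a unique $h_j\in T$ such that $\theta(h_j)$ is the partner of $\theta(j)$, and
\begin{equation}\label{match}
|c_j\chi_j(t)-x^T_{h_j}\chi_{h_j}(t)|\le\delta_1,\qquad |\theta(h_j)-\theta(j)|\le\frac{\delta_1}{|c_j|}\le\frac1{10p}.
\end{equation}
We call $h=(h_j)_{j\in\J}$ the \emph{candidate} of $T$. Its components are distinct. There are at most $|\M|$ candidates, and $h^*$ denotes that of $T^*$. Put
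\[
f_h(t):=\sum_{j\in\J}c_j\chi_{h_j}(t),\qquad X_h(t):=(\chi_{h_j}(t))_{j\in\J},\qquad k\cdot h:=\sum_jk_jh_j\quad(k\in\Z^\J).
\]

\begin{lemma}\label{cand}
Let $h,g$ be candidates.

{\rm(a)} The vector with entries $c_j$ at the positions $h^*_j$ has $\ell^1$-distance at most $\delta_2$ from $\x$. Moreover, $|\widehat y_t-f_{h^*}(t)|\le\delta_2$ for $t\notin Z$.

{\rm(b)} If $t=s(\omega)$ or $t={\bf e}_l$, then $\sum_j|c_j|\,|\chi_{h_j}(t)-\chi_{g_j}(t)|\le\delta_2$.

{\rm(c)} If $\|k\|_1+\|k'\|_1\le p$ and $k\cdot g+k'\cdot h=0$, then $(k+k')\cdot g=0$.
\end{lemma}

\begin{proof}
(a) We may use $\x$ as $\x^{T^*}$ in \eqref{match}. An element of $T^*$ other than the $h_j^*$ has either no partner, or a partner that is not a label. By Lemma \ref{cube}, its entry has modulus at most $(10p+1)\delta_1$. So the $\ell^1$-distance is at most $m(10p+1)\delta_1\le\delta_2-\delta$.

(b) By \eqref{match}, each term is at most $4\pi\sqrt L\,\delta_1$ for $t=s(\omega)$, and at most $4\delta_1$ for $t={\bf e}_l$.

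(c) The element $\xi=(k+k')\cdot g$ equals $k'\cdot g-k'\cdot h$. Thus $|\theta(\xi)|\le1/5$ by \eqref{match}, and regularity forces $\xi=0$.
\end{proof}

By (c), the set ${\cal R}:=\{k:\|k\|_1\le p,\ k\cdot h=0\}$ is the same for all candidates $h$. Thus all candidates satisfy the same short additive relations, as for Freiman isomorphic sets. Each $X_h$ is a homomorphism from $G$ into the compact group
\[
\Gamma:=\Big\{z\in\C^\J:\ |z_j|=1\text{ for all }j,\ \ z^k:=\prod_jz_j^{k_j}=1\text{ for all }k\in{\cal R}\Big\}.
\]
If $\|k\|_1\le p$ and $k\notin{\cal R}$, then $z^k$ is nontrivial on $X_h(G)$ and has integral zero. In particular, the coordinates $z_j$ are distinct characters of $\Gamma$. Let $\Phi$ be a polynomial in $z,\overline z$ of degree at most $p$ whose coefficients have $\ell^1$-norm at most $B$. Checking each monomial, with \eqref{orth}, regularity and \eqref{par}, we find
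\begin{equation}\label{transfer}
\frac1N\sum_{t\in G}\Phi(X_h(t))=\int\Phi\,d\mu,\qquad \Big|\E\,\Phi(X_h(s))-\int\Phi\,d\mu\Big|\le B\kappa_1 .
\end{equation}

\noindent{\bf (2) Choice of the next sample.}

The algorithm keeps a set $V\subset\J$ of \emph{confirmed} labels and a positive weight for each remaining candidate. All remaining candidates have the same components on $V$. In the analysis we assume that $h^*$ is one of them, which is true as long as all confirmations are correct. Let $\pi$ be the probability distribution proportional to the weights. Put
\[
F(z):=\sum_{j\notin V}c_jz_j+\sum_{j\in V}a_jz_j,\qquad A:=\|F\|_{L^p(\Gamma)},
\]
where the $a_j$ are chosen to minimize $A$. This number measures what is still unknown. It does not increase when $V$ grows. With $c_*:=\max_{j\notin V}|c_j|$ we have $c_*\le A\le mc_*$. For remaining candidates $h,g$,
\begin{equation}\label{diff}
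F(X_h(t))-F(X_g(t))=f_h(t)-f_g(t).
\end{equation}
For $J\subset\J$ let $F_J$ consist of the terms of $F$ with $j\in J$. Put $J(h,g):=\{j:h_j=g_j\}$ and
\[
\cor(h,g):=A^{-p}\re\int|F|^{p-2}\,\overline F\,F_{J(h,g)}\,d\mu .
\]
The function $F_{J(h,g)}(z)$ is the mean of $F(zX_h(t)X_g(t)^{-1})$ over $t\in G$. Hence $\|F_{J(h,g)}\|_p\le A$ and $\cor(h,g)\le1$.

Call a position $t$ \emph{splitting} if two independent candidates $h,h'$ with law $\pi$ satisfy $|f_h(t)-f_{h'}(t)|>2\delta_2$ with probability at least $\eta$.

\begin{lemma}\label{dich}
If $A>\delta_3$, then at least one of the following holds.

{\rm(I)} For some $u$, the position $s+W_{2u}$ is splitting with probability at least $\kappa_1$.

{\rm(II)} Some remaining candidate $g$ satisfies $\E_{h\sim\pi}\cor(h,g)\ge0.99$.
\end{lemma}

\begin{proof}
Suppose that (I) fails. We check the assumptions of Theorem \ref{key} for $F/A$ and $X=X_h$, where $h$ has law $\pi$. Its conclusion then says that $\E\cor(h,h')\ge0.99$, which implies (II).

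The labels in $V$ contribute nothing to the sum in (ii). By Lemma \ref{cand}(b), this sum is at most $2r\delta_2/A\le\tau$.

For (i), let $v_t(z)^2=\Var F(zX_h(t))$ and $\Phi_t(z)=\E|F(zX_h(t))|^p$. Fix a remaining candidate $g$ and let $z=X_g(s(\omega))$. By Lemma \ref{cand}(b), $F(zX_h(t))$ is within $\delta_2$ of $F(X_h(s(\omega)+t))$. Suppose that $s(\omega)+t$ is not splitting. By \eqref{diff}, two independent copies of $F(zX_h(t))$ then differ by more than $4\delta_2$ with probability less than $\eta$. H\"older's inequality and $p\ge4$ give
\[
v_t(z)\le3\delta_2+2\eta^{1/4}\Phi_t(z)^{1/p}.
\]
At all other points we use $v_t\le\sqrt mA$.

Both $v_t^p$ and $\Phi_t$ are polynomials of degree at most $p$, with coefficients of $\ell^1$-norm at most $(2mA^2)^{p/2}$. So the error in \eqref{transfer} is at most $(\tau A/50)^p$ for both. Also, $\int\Phi_t\,d\mu=A^p$. We average over $\omega$ and $t=W_{2u}$ and obtain
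\[
\Big(\E\int v_{W_{2u}}^p\,d\mu\Big)^{1/p}\le\frac{\tau A}{50}+3\delta_2+2\eta^{1/4}\Big(A+\frac{\tau A}{50}\Big)+\sqrt m\,A\,\kappa_1^{1/p}\le\tau A .\qedhere
\]
\end{proof}

If (I) holds, we draw $t$ as $s+W_{2u}$, conditioned on being splitting. Otherwise we take $g$ from (II) and draw $t\in G$ with probability proportional to $|F(X_g(t))|^p$. Sampling where the signal is large is also the idea behind the choice of samples in \cite{PW16,CKSZ17}. We read $\widehat y_t$ and halve the weight of each candidate $h$ with $|f_h(t)-\widehat y_t|>\delta_2$.

We call this round \emph{ready} if we are in case (II) and $\cor(h^*,g)\ge\frac12$. The algorithm does not know which rounds are ready.

\begin{lemma}\label{gain}
The weight of $h^*$ is halved with probability at most $\kappa_2$. If the round is not ready, the expected $\pi$-measure of the candidates whose weight is halved is at least $\eta/2$.
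\end{lemma}

\begin{proof}
By Lemma \ref{cand}(a), the weight of $h^*$ is halved only if $t\in Z$. In case (I) this has probability at most $\kappa_2$ by Lemma \ref{events}. In case (II) the probability of a position is at most $m^{p/2}/N$, and $m^{p/2}\kappa\le\kappa_2$.

In case (I), two candidates whose values differ by more than $2\delta_2$ cannot both be within $\delta_2$ of $\widehat y_t$. This gives the measure $\eta/2$.

In case (II), put $Y_h:=F(X_h(t))/F(X_g(t))$. By \eqref{transfer}, $\E|Y_h|^p\le1$. We claim that $\re\E Y_h=\cor(h,g)$. Indeed, $A^p\,\E Y_h$ is the mean over $t\in G$ of $(|F|^{p-2}\overline F)(X_g(t))\,F(X_h(t))$. Consider a monomial $z^k$ of $|F|^{p-2}\overline F$, where $\|k\|_1\le p-1$, and the term $z_j$ of $F$. Their product contributes exactly when $k\cdot g+h_j=0$. By Lemma \ref{cand}(c), this means that $h_j=g_j$ and $k\cdot g+g_j=0$. These are the pairs that contribute to the integral defining $\cor(h,g)$.

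The candidates with $\cor(h,g)\ge0.9$ have $\pi$-measure at least $0.9$. Let $h$ be one of them, and suppose that $\cor(h^*,g)<\frac12$. Then $|Y_h-Y_{h^*}|$ has mean at least $0.4$ and second moment at most $4$. So it exceeds $0.2$ with probability at least $0.01$. Further, $|F(X_g(t))|<A/10$ has probability at most $10^{-p}$. By \eqref{diff}, we therefore have $|f_h(t)-f_{h^*}(t)|\ge A/50>2\delta_2$ and $t\notin Z$ with probability at least $0.009$. In that event the weight of $h$ is halved.
\end{proof}

\noindent{\bf (3) Confirmation of positions.}

In case (II) we may test the components of $g$ on the set
\[
J_1:=\{j\notin V:|c_j|\ge c_*/(10m)\}.
\]
One \emph{measurement} draws a uniform $\sigma\in G$ and reads $\widehat y$ at the positions $\sigma+s(\omega)$, $\omega\in S_{m'}$, with $m'$ as specified below. By \eqref{par}, these positions avoid $Z$ with probability at least $0.99$. If they do, we obtain numbers $b_j$ with
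\begin{equation}\label{meas}
|b_j/c_j-\chi_{h_j^*}(\sigma)|\le1/10,\qquad j\in J_1,
\end{equation}
in one of two ways.

{\it If $c_*\ge1000\,mL\delta_2$,} let $J_2:=\{j\notin V:|c_j|\ge c_*/(1000\,m^2L)\}$ and $m':=|J_2|$. Subtract $\sum_{j\in V}c_j\chi_{g_j}(\sigma+s(\omega))$ from the samples. By Lemma \ref{cand}(a) and (b), the result is within $3c_*/(1000\,mL)$ of
\[
\sum_{j\in J_2}c_j\chi_{h^*_j}(\sigma)\,\varphi_{\theta(j)}(\omega).
\]
Choose any sum $\sum_{j\in J_2}b_j\varphi_{\theta(j)}$ that fits with the same accuracy. Lemma \ref{cube} gives $|b_j-c_j\chi_{h_j^*}(\sigma)|\le c_*/(100m)$, which implies \eqref{meas}.

{\it If $c_*<1000\,mL\delta_2$,} let $m':=m$. Choose any combination of at most $m$ functions $\varphi_\vartheta$, with separated $\vartheta$, that fits the samples within $\delta$. The true vector provides one such fit. By Lemma \ref{cube} and \eqref{match}, the chosen fit has exactly one point within distance $1$ of $\theta(j)$. Its coefficient $b_j$ satisfies $|b_j-c_j\chi_{h_j^*}(\sigma)|\le2\delta_1\le|c_j|/10$.
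\smallskip

A label $j\in J_1$ \emph{passes} a measurement if $b_j$ is found and $|b_j/c_j-\chi_{g_j}(\sigma)|\le\frac12$. If $g_j=h_j^*$, this has probability at least $0.99$. If $g_j\ne h_j^*$, it has probability at most $\frac23+0.01$, by \eqref{third} and \eqref{meas}.

A \emph{confirmation} makes $q$ independent measurements. It adds to $V$ each label that passes at least $5q/6$ of them, and deletes all candidates that differ from $g$ at such a label. We call it \emph{correct} if it adds exactly the set $J_1\cap J(h^*,g)$. By Hoeffding's inequality, this fails with probability at most $m\exp(-q/25)\le1/(100R)$.

\begin{lemma}\label{prog}
A correct confirmation in a ready round multiplies $A^2$ by at most $1-\frac1{10p}$.
\end{lemma}

\begin{proof}
Let $J=J(h^*,g)\supset V$, and let $V'=V\cup(J\cap J_1)$ be the new confirmed set. Then $\|F_J-F_{V'}\|_\infty\le c_*/10\le A/10$. Hence
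\[
\|F_{V'}\|_p\le1.1A,\qquad \re\int|F|^{p-2}\,\overline F\,F_{V'}\,d\mu\ge0.4A^p .
\]
By H\"older's inequality, the second derivative of $\lambda\mapsto\|F-\lambda F_{V'}\|_p^2$ is at most $2(p-1)\|F_{V'}\|_p^2$. With $\lambda=1/(4p)$ we get
\[
\|F-\lambda F_{V'}\|_p^2\le A^2(1-0.8\lambda+1.21\,p\lambda^2)\le A^2\Big(1-\frac1{10p}\Big).
\]
The function $F-\lambda F_{V'}$ has the coefficients $c_j$ outside $V'$, so it competes in the definition of the new $A$.
\end{proof}

Putting the three parts together gives the following procedure.

\begin{algorithm}\label{alg} (Adaptive reconstruction for a given support model)\\
\textbf{Input:} access to $\widehat{\bf y}$, the model $\M$, and $m$, $p$, $\delta$.
\begin{enumerate}
\item Read the initial samples. Determine the labels, the entries $c_j$ and the candidates as in (1). Give each candidate the weight $1$, and set $V:=\emptyset$.
\item While $A>\delta_3$, perform the following round.
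\begin{itemize}
\item Choose and read one sample, and update the weights as in (2).
\item In case (II), perform with probability $1/(m'q)$ a confirmation as in (3).
\end{itemize}
\item Take a remaining candidate $g$. Set $x'_{g_j}:=c_j\overline{\chi_{g_j}(t_0)}$ for $j\in V$, and set all other entries to zero.
\end{enumerate}
Stop with $\x':={\bf 0}$ if no set is admissible, or if step 2 would need more than $R$ rounds or more than $100R(1+L^6)$ samples.\\
\textbf{Output:} $\x'$.
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{main}]
The algorithm reads at most $(r+1)mL^6+100R(1+L^6)$ samples, which is within the stated bound.

For the success probability, condition on the events of Lemma \ref{events}, and ignore at first the limit on the number of samples. An incorrect confirmation occurs in the first $R$ rounds with probability at most $0.01$. We stop the analysis after $R$ rounds, or just before such a confirmation takes effect. Let $R_1$ be the number of rounds that are not ready, and $R_2$ the number of ready rounds.

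Let $\Psi$ be the logarithm of the total weight divided by the weight of $h^*$. Then $\Psi\ge0$, and initially $\Psi\le\log|\M|$. Deleting candidates does not increase $\Psi$. By Lemma \ref{gain}, the expected change of $\Psi$ is at most $\kappa_2$ in every round, and at most $\kappa_2-\eta/4$ in a round that is not ready. With \eqref{par}, this gives
\[
\E R_1\le\frac{4\log|\M|}\eta+\frac R{250}.
\]

A ready round contains a confirmation with probability $1/(m'q)$. So $\E R_2$ equals $q$ times the expected sum of $m'$ over the confirmations in ready rounds. We bound this sum by Lemma \ref{prog}. A label $j$ belongs to $J_2$ only while $|c_j|\le A\le1000\,m^3L|c_j|$, hence for at most $Cp\log(mL)$ of these confirmations. The second way of measuring is used only while $\delta_2<A\le1000\,m^2L\delta_2$, hence also at most $Cp\log(mL)$ times. Therefore
\[
\E R_2\le Cq\,mp\log(mL).
\]
Since $m\log(m+\log_2|\M|)\le m\log m+\log_2|\M|$, a large $C_3$ ensures $\E(R_1+R_2)\le R/100$. So the limit on the number of rounds is reached with probability at most $0.01$.

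Each round reads at most $1+L^6$ samples in expectation. So the limit on the number of samples is also reached with probability at most $0.01$. Altogether, with probability at least $0.9$ we arrive at step 3 with $g_j=h_j^*$ for all $j\in V$. Lemma \ref{cand}(a) then gives
\[
\|\x-\x'\|_2\le\delta_2+\Big(\sum_{j\notin V}|c_j|^2\Big)^{1/2}\le\delta_2+A\le\delta_2+\delta_3\le\Lambda^{C_0}mr\,\delta .\qedhere
\]
\end{proof}

\begin{remark}
If all nonzero entries of $\x$ exceed the error bound of Theorem \ref{main}, then the support of $\x'$ contains that of $\x$ and has at most $m$ elements. For noise bounded by $\delta$, a regression on this known support with ${\cal O}(m)$ further samples \cite{CP19} reduces the error to ${\cal O}(\delta)$, with high constant probability.
\end{remark}

\begin{remark}
The theorem applies with $r=1$ to trigonometric polynomials on $\T^d$, for every $d$. Given a finite family $\M$ of subsets of $\Z^d$, choose $N$ and $a\in\Z^d$ such that $j\mapsto\langle j,a\rangle\bmod N$ is injective on $\bigcup\M$, and sample at the points $ta/N$. For instance, let $f(y)=g(By)$, where the unknown polynomial $g$ has its frequencies in a known set of size $m$, and $B\in\{-M,\dots,M\}^{k\times d}$ is unknown. Then $(m+kd\log(2M+1))(\log m)^{{\cal O}(1)}$ noisy values of $f$ suffice. Thus the dimension is added to the sparsity instead of being multiplied by it.
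\end{remark}

\section{Lower bounds}

Fix $\alpha>0$. We call an algorithm \emph{stable} for $\M$ if, given $\delta$, it returns $\x'$ with $\|\x-\x'\|_2\le m^\alpha\delta$ with probability at least $2/3$, for every $\x$ supported in a set of $\M$ and all noise with $|\varepsilon_t|\le\delta$. In this section the constants may depend on $\alpha$, and $m$ is large. Part (b) below is an analogue, for this weak notion of stability, of the lower bound in \cite{CKSZ17}. Part (d) adapts the argument of \cite[Theorem 3.7]{HR16b} to adaptive sampling.

\begin{theorem}\label{lower}
Suppose that a stable algorithm reads at most $n$ samples.

{\rm(a)} For every model whose largest set has $m$ elements, $n\ge c\,(m+\log|\M|)/\log m$.

{\rm(b)} Let $G=\Z_N$, $N\ge4m$, and let $\M$ consist of the intervals of length $m$. If the algorithm is nonadaptive, then $n\ge c\,m\log(N/m)/\log^2m$.

{\rm(c)} The bound in {\rm(b)} also holds for deterministic adaptive algorithms, if $\M$ consists of the unions of two intervals of length $m$.

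{\rm(d)} Let $G=\Z_2^r$, $m=2^k$ with $k<r$, and let $\M$ consist of the subgroups of order $m$. Then $\log_2|\M|\le rk$, but $n\ge c\,m(r-k)$, even for exact data.
\end{theorem}

\begin{proof}
In (a)--(c) let $\delta=m^{-\alpha-1}/4$. The noise will round each Fourier value to the nearest point of $\delta(\Z+{\rm i}\Z)$. A value of modulus at most $m$ then has at most $m^{C}$ possible roundings.

(a) There are at least $\max(2^m,|\M|)$ vectors with entries $0$ and $1$ that are supported in a set of $\M$. For some choice of the random bits, the algorithm succeeds on two thirds of them. These vectors must produce different sequences of answers, and there are at most $m^{Cn}$ such sequences.

(b) Put $d=\lceil\log_2(4/\delta)\rceil$ and $M=\lfloor m/d\rfloor$. The function
\[
b(t):=\Big(\frac1M\sum_{j=0}^{M-1}\chi_j(t)\Big)^d
\]
is the transform of a vector of $\ell^1$-norm $1$ supported in $\{0,\dots,m-1\}$. It satisfies $|b(t)|\le2^{-d}\le\delta/4$ outside an interval $I$ of at most $3N/M$ positions.

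For $t_1\in G$ and $j\in\{0,m,\dots,(\lfloor N/m\rfloor-1)m\}$, let $\x^{j,t_1}$ have the transform $\chi_j(t)\,b(t-t_1)$. For fixed $t_1$ these vectors have mutual distances at least $\sqrt{2/m}$, and their rounded data vanish outside $t_1+I$. For uniform $t_1$, this interval contains at most $18n/M$ sample positions with probability at least $5/6$. So we can fix $t_1$ and the random bits such that this holds and the algorithm succeeds for half of the $j$. Counting sequences of answers gives $m^{Cn/M}\ge\frac12\lfloor N/m\rfloor$.

(c) Run the algorithm with the noise bound $2\delta$, and answer every query with $0$. Choose $t_1$ such that $t_1+I$ contains at most $3n/M$ of the positions read. If $m^{Cn/M}<\lfloor N/m\rfloor$, then two vectors $\x^{j,t_1}$ and $\x^{j',t_1}$ have the same rounded data at all these positions. The transform of their difference has modulus at most $2\delta$ there. So both this difference and the zero vector are consistent with the answers. Their distance exceeds $4m^\alpha\delta$, which contradicts stability.

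(d) We have $m^{r-k}\le|\M|\le m^r$. For $T\in\M$, the transform of $1_T/m$ is the indicator function of a subgroup of dimension $r-k$. Fix the random bits so that the algorithm succeeds on two thirds of these vectors. Record the steps at which it receives the answer $1$ at a position outside the span of the earlier positions with answer $1$. There are at most $r-k$ such steps, and they determine all answers. Hence
\[
\sum_{i\le r-k}\binom ni\ge\frac23\,m^{r-k}.
\]
This forces $n\ge r-k$. The sum is then at most $(3n/(r-k))^{r-k}$, and the claim follows.
\end{proof}

For $r=1$, Theorem \ref{main} and part (a) together show that the number of adaptive Fourier samples needed for stable recovery is $m+\log|\M|$, up to a power of $\log m$, for every support model. Part (c) explains why the deterministic approach of \cite{PW16} cannot reach this bound even for two intervals.

\begin{thebibliography}{99}

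\bibitem{BCDH10} R.G. Baraniuk, V. Cevher, M.F. Duarte, and C. Hegde, Model-based compressive sensing, IEEE Trans. Inform. Theory {\bf 56} (2010), 1982--2001.

\bibitem{BZI19} S. Bittens, R. Zhang, and M.A. Iwen, A deterministic sparse FFT for functions with structured Fourier sparsity, Adv. Comput. Math. {\bf 45} (2019), 519--561.

\bibitem{BD09} T. Blumensath and M.E. Davies, Sampling theorems for signals from the union of finite-dimensional linear subspaces, IEEE Trans. Inform. Theory {\bf 55} (2009), 1872--1882.

\bibitem{CKSZ17} V. Cevher, M. Kapralov, J. Scarlett, and A. Zandieh, An adaptive sublinear-time block sparse Fourier transform, Proc. STOC, 2017; arXiv:1702.01286.

\bibitem{CP19} X. Chen and E. Price, Active regression via linear-sample sparsification, Proc. COLT, 2019; arXiv:1711.10051.

\bibitem{CL26} M. Cheraghchi and J. Lyu, A nonadaptive sparse Fourier transform in every dimension, arXiv:2611.25334, 2026.

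\bibitem{GK09} B. Green and S. Konyagin, On the Littlewood problem modulo a prime, Canad. J. Math. {\bf 61} (2009), 141--164.

\bibitem{HP14} P. Hagelstein and I. Parissis, Solyanik estimates in harmonic analysis, in Special Functions, Partial Differential Equations, and Harmonic Analysis, Springer, 2014.

\bibitem{HIKP12} H. Hassanieh, P. Indyk, D. Katabi, and E. Price, Nearly optimal sparse Fourier transform, Proc. STOC, 2012, pp. 563--578.

\bibitem{HR16a} I. Haviv and O. Regev, The restricted isometry property of subsampled Fourier matrices, Proc. SODA, 2016; arXiv:1507.01768.

\bibitem{HR16b} I. Haviv and O. Regev, The list-decoding size of Fourier-sparse Boolean functions, ACM Trans. Comput. Theory {\bf 8} (2016); arXiv:1504.01649.

\bibitem{IK14} P. Indyk and M. Kapralov, Sample-optimal Fourier sampling in any constant dimension, Proc. FOCS, 2014, pp. 514--523.

\bibitem{LW94} N. Littlestone and M.K. Warmuth, The weighted majority algorithm, Inform. and Comput. {\bf 108} (1994), 212--261.

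\bibitem{PW16} G. Plonka and K. Wannenwetsch, A deterministic sparse FFT algorithm for vectors with small support, Numer. Algorithms {\bf 71} (2016), 889--905.

\bibitem{Rota62} G.-C. Rota, An ``Alternierende Verfahren'' for general positive operators, Bull. Amer. Math. Soc. {\bf 68} (1962), 95--102.

\bibitem{Str79} J.-O. Str\"omberg, Bounded mean oscillation with Orlicz norms and duality of Hardy spaces, Indiana Univ. Math. J. {\bf 28} (1979), 511--544.

\end{thebibliography}

\end{document}
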